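# Learning and Approximate Common Knowledge in Supermodular Bayesian Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies supermodular Bayesian games in which players observe the payoffs to all their actions and best respond to a similarity-weighted average of past payoffs. There may be any number of players and equilibria, and types and actions may be multi-dimensional. Information is absolutely continuous and payoffs satisfy mild regularity conditions. Play converges almost surely to a pure equilibrium, in every such game, from every initial condition and for all but countably many values of a linear subsidy, if and only if nearly certain events are nearly common knowledge. Under smoothness assumptions, with suitable weights and for almost every subsidy, convergence is at the rate of non-parametric regression, up to logarithms.

Keywords: Bayesian games, learning, similarity, supermodular games, common $p$-belief

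JEL Nos: C72, C73, D83

## 1. Introduction

Many models of investment, pricing and financial crises are Bayesian games with strategic complementarities. Their equilibria are usually justified by long chains of reasoning from a common prior. This paper asks when players who do not know the prior, and never see each other's signals, will reach an equilibrium through experience.

Beggs (2005) studies this question for binary actions, where each player need only learn a threshold, and leaves open whether learning is possible in richer environments. In these a player must learn a whole function from noisy data, while his opponents are changing the function to be learnt.

The rule considered here is a form of fictitious play. On receiving a signal, a player averages the payoffs each action would have earned in the past, giving more weight to occasions on which his signal was similar. He then takes the action with the highest average.

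It is assumed that the distribution of types has a density with respect to the product of its marginals, and that realised payoffs are supermodular. Payoffs must also satisfy regularity conditions, which are automatic if they are bounded and there are finitely many actions. Some games have to be excluded, since an exactly indifferent player may change his mind for ever. This is done by means of a single parameter, a subsidy per unit of action.

The first result holds for all such information structures. On average over the subsidy, the expected distance between current play and the best responses to it tends to zero.

The main result identifies when play settles on one equilibrium. Suppose that any event concerning the players' types which is nearly certain is, with high probability, approximately common knowledge. Then for all but countably many subsidies play converges almost surely to a pure equilibrium. No continuity or monotonicity in types is needed, complementarities may be weak, and equilibria need not be isolated. If the condition fails, there is a binary-action game and an initial condition for which play oscillates for ever, for a whole interval of subsidies. Higher-order beliefs therefore govern whether learning must converge, although the players never form any.

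Two further results assume smoothness and a suitable choice of weights. For almost every subsidy, play converges at the rate at which a single decision maker can estimate a payoff function, up to logarithms. If players also display a slowly fading caution of random size, convergence holds without excluding any subsidy.

The closest earlier work is on threshold rules. For supermodular games, Beggs (2005) obtains convergence to the set of equilibria if there are two players or equilibrium is unique. His rate of $n^{-2/5}$ is conditional on convergence and on an eigenvalue restriction. Beggs (2015) treats one-dimensional types and finitely many actions. Steiner and Stewart (2008) study best responses based on similarity in families of complete information games, and describe long-run outcomes by iterated dominance. Arguments of that kind, which go back to Milgrom and Roberts (1990) and Vives (1990), confine play between the extreme equilibria but do not say what happens between them.

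Benaïm and Faure (2012) prove convergence to the set of equilibria for finite-dimensional stochastic approximations with a smooth, cooperative and irreducible mean field and non-degenerate noise. The system here is infinite-dimensional and may be discontinuous and reducible. Ely and Sandholm (2005) and Mukherjee and Roy (2021) study deterministic dynamics in populations with diverse preferences, where there is no problem of estimation.

The strategy of proof comes from Hirsch (1985, 1988), who compares ordered trajectories of a strongly monotone flow and deduces that few of them can oscillate. His theorems do not apply here and the comparison is made directly. The informational condition uses the evident events of Monderer and Samet (1989). The converse builds on the infection arguments of Rubinstein (1989), Morris et al. (1995) and Kajii and Morris (1997).

Section 2 contains examples. The games are described in Section 3 and the rule in Section 4. Section 5 states the main results, Section 6 considers the exceptional subsidies and Section 7 offers some final remarks. The longer proofs are collected in the Appendix.

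## 2. Two Examples

The examples lie on opposite sides of the line drawn by the main theorem.

**Example 1** *(Investment)*

Each of $m$ players decides whether to invest. Investment pays $\theta-1$ plus the fraction of the others who invest, and not investing pays zero. Player $i$ sees $\theta+u_i$, where $\theta$ and the $u_i$ are independent Normal variables. This is a global game in the sense of Carlsson and van Damme (1993). It may have several equilibria if the prior is precise relative to the signals.

Extreme signals are rare, so players are slow to learn how to respond to them. A player with a moderate signal, however, is confident that the others have moderate signals too. Mistakes by extreme types have little influence on him, and it will be shown that play settles down for all but countably many costs of investment.

**Example 2** *(Electronic Mail)*

There are two players and types $0,1,2,\ldots$. Even types belong to player 1 and odd types to player 2. The pair $\{l,l+1\}$ is drawn with probability $2^{-l-1}$, so each type $l\geq1$ assigns probability $1/3$ to type $l+1$. This is essentially the information structure of Rubinstein (1989).

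Suppose there are two actions, and type $l$ wishes to match his opponent when the latter has type $l+1$ and is otherwise indifferent. At any date the very high types still act on their initial opinions. Lower types learn to follow them, and so eventually does type 0. By then a higher group, with different opinions, may have started a new wave. However rare the inexperienced types become, they continue to determine what everyone does.

## 3. The Model

There are $m\geq2$ players. Vectors are ordered coordinatewise and $|a|$ is the sum of the absolute values of the coordinates of $a$. The word increasing is used in the weak sense.

**Assumption 1** *Each action set $A_i$ is a compact sublattice of $[0,1]^k$ with at least two elements.*

Player $i$ has type $t_i$ in a Borel set $T_i\subset\mathbb R^d$, with marginal distribution $\mu_i$. Write $t=(t_1,\ldots,t_m)$. There is also a state of nature $t_0$ in a Polish space, which may be correlated with $t$.

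**Assumption 2** *The distribution of $t$ has a density $f$ with respect to $\mu_1\otimes\cdots\otimes\mu_m$.*

This is the condition of Milgrom and Weber (1985). It holds if types are countable or have a joint Lebesgue density.

Let $T$ be the disjoint union of the $T_i$ and $\mu=m^{-1}\sum_i\mu_i$. A type is denoted by $x\in T$, and $i$ is then the player to whom it belongs. A *profile* $\sigma$ measurably assigns an action to each type. Put $\|\sigma\|_1=\int|\sigma|\,d\mu$. For $B\subset T$, let $P_x(B)$ be the probability which type $x$ assigns to at least one opponent having a type in $B$.

The payoff of player $i$ is $y_i(a,t_0,t)+c|a_i|$, where $y_i$ is measurable and $c\in\mathbb R$ is the *subsidy*. For a function $\pi$ on $A_i$ and a *pair* $z=(a,a')$ of distinct actions with $a\leq a'$, define the *slope*

$$\Delta\pi(z)=\frac{\pi(a')-\pi(a)}{|a'-a|}.\tag{1}$$

The subsidy adds $c$ to every slope. Inequalities between slopes are understood to hold at every pair, and $\|\cdot\|$ is the supremum norm over pairs.

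**Assumption 3** *For each $(t_0,t)$, $y_i$ is supermodular in $a_i$ and $\Delta y_i$ is increasing in $a_{-i}$.*

Note that this is imposed on realised payoffs, not merely on their expectation given types.

**Assumption 4** *(a) As a function of $a_i$, $y_i$ is the restriction of a $C^2$ function on $[0,1]^k$ whose first and second partial derivatives are bounded by $Y(t_0,t)\geq1$, where $\mathbb Ee^{\nu Y}<\infty$ for some $\nu>0$.*

*(b) For some $M>0$, replacing $a_{-i}$ by $a'_{-i}$ changes $\Delta y_i$ by at most $M\min\{1,|a_{-i}-a'_{-i}|\}$.*

With finitely many actions, (a) only requires payoffs to have an exponential moment, and (b) that the influence of opponents is bounded. Both examples satisfy Assumptions 1–4. After deleting a null set of types, $f(x,\cdot)$ is a probability density and $\mathbb E(Y\mid t_i=x)<\infty$ for every $x$.

The expected slopes of type $x$ against $\sigma$, excluding the subsidy, are

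$$G(\sigma)(x)=\mathbb E\left[\Delta y_i(\cdot\,;\sigma_{-i}(t_{-i}),t_0,t)\mid t_i=x\right].\tag{2}$$

A profile is an *equilibrium* if almost every type plays a best response to it. It is *strict* if, in addition, almost every type has only one best response.

By Assumptions 3 and 4(b),

$$\sigma\leq\sigma'\text{ outside }B\quad\Longrightarrow\quad G(\sigma)(x)\leq G(\sigma')(x)+MP_x(B).\tag{3}$$

Let $\phi_\Lambda(x)$ be the integral of $f(x,\cdot)$ over the set where it exceeds $\Lambda$. It tends to zero as $\Lambda\to\infty$, and

$$\begin{aligned}P_x(B)&\leq\phi_\Lambda(x)+m\Lambda\mu(B),\\ \|G(\sigma)(x)-G(\sigma')(x)\|&\leq M\left(\phi_\Lambda(x)+m\Lambda\|\sigma-\sigma'\|_1\right).\end{aligned}\tag{4}$$

A continuous supermodular function $\pi$ on $A_i$ has a least maximiser, which depends only on its slopes and is denoted by $\beta(\Delta\pi)$. The next result is standard (see Topkis (1998)).

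**Lemma 1** *Let $\pi$ and $\pi'$ be continuous and supermodular. If $\Delta\pi\leq\Delta\pi'$, then $\beta(\Delta\pi)\leq\beta(\Delta\pi')$. If $\Delta\pi<\Delta\pi'$, then every maximiser of $\pi$ lies below every maximiser of $\pi'$.*

To see this, let $a$ and $a'$ be the maximisers concerned and suppose $a\not\leq a'$. In either case $\pi'(a)>\pi'(a\wedge a')$. Supermodularity then gives $\pi'(a\vee a')>\pi'(a')$, a contradiction.

Note also that if slopes converge uniformly then so do payoffs, once they are normalised to vanish at the least action. Limits of maximisers are then maximisers.

## 4. The Learning Rule

At each stage $n=1,2,\ldots$ there is a fresh independent draw of $(t_0,t)$. Player $i$ sees his type $t_i(n)$ and acts. He then sees the payoff $\tilde y_i(a,n)$, net of the subsidy, which each of his actions $a$ would have earned.

After stage $n$ his estimate of the payoff to $a$ at type $x$ is

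$$\hat\pi_n(a,x)=\frac{w_0(x)\pi_0(a,x)+\sum_{s=1}^nw_sK\left(\frac{t_i(s)-x}{h_n}\right)\tilde y_i(a,s)}{w_0(x)+\sum_{s=1}^nw_sK\left(\frac{t_i(s)-x}{h_n}\right)}.\tag{5}$$

This is a kernel regression, or a similarity-weighted average in the sense of Gilboa et al. (2006). The *initial condition* consists of an opinion $\pi_0(\cdot,x)$, which is Lipschitz and supermodular for each $x$, and a weight $w_0(x)>0$. Both are measurable in $x$ and otherwise arbitrary.

Let $D(n)=\Delta\hat\pi_n$. The profile used at the next stage is

$$\sigma(n+1)=\beta(D(n)+c).\tag{6}$$

A player need only compute this at the type he actually draws. He need not distinguish the subsidy from the rest of his payoff, since it may equally be included in $\tilde y_i$ and $\pi_0$.

Put $W_n=\sum_{s=1}^nw_s$ and $\alpha_n=w_n/W_n$.

**Assumption 5** *$K$ is a decreasing Lipschitz function of Euclidean distance from the origin. It equals one at the origin and zero outside the unit ball.*

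**Assumption 6** *(a) $1=w_1\leq w_2\leq\cdots$, (b) $h_n\to0$, (c) $\alpha_n\log n/h_n^d\to0$.*

Equal weights with $h_n=n^{-\gamma}$ and $0<\gamma<1/d$ are allowed. So are weights which favour recent experience.

The quantity which $D(n)$ estimates is the average of past expected slopes,

$$X(n)=\frac1{W_n}\sum_{s=1}^nw_sG(\sigma(s)).\tag{7}$$

**Lemma 2** *Under Assumptions 1–6, for each $c$, almost surely $\|D(n)(x)-X(n)(x)\|\to0$ for almost every $x$.*

The analysis compares copies of the process which have the same initial condition and draws but different subsidies, shown by superscripts. The weights in (5) are non-negative and do not depend on actions. Lemma 1 and induction therefore give

$$\sigma^c(n)\leq\sigma^{c'}(n)\quad\text{for all }n\text{ whenever }c<c'.\tag{8}$$

## 5. Convergence Results

### 5.1 Convergence to Equilibrium

Players respond to the past, so it is not obvious that they come to respond well to the present. Let $\rho^c(n)$ be the distance from $\sigma^c(n)(x)$ to the furthest best response of type $x$ against $\sigma^c(n)$, integrated with respect to $\mu$.

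**Theorem 1** *Under Assumptions 1–6, for every initial condition and every bounded interval $I$,*

$$\int_I\mathbb E\rho^c(n)\,dc\longrightarrow0.$$

The idea is that a copy with a higher subsidy has a margin in hand, which can be used to compare it with the lower copy at slightly different dates. Repeating the argument extends (8) to dates further and further apart. Any movement in one copy must then open a gap between the copies on either side of it. Actions are bounded, so few subsidies can have a large gap at the same time.

Theorem 1 allows play to wander from one equilibrium to another. Whether it can do so depends on information. Following Monderer and Samet (1989), call $E\subset T$ *$p$-evident* if $P_x(T\setminus E)\leq1-p$ for all $x\in E$. When all players have types in such a set, this fact is common $p$-belief.

**Assumption 7** *For every $p<1$ and $\varepsilon>0$ there is $\delta>0$ such that every $S\subset T$ with $\mu(S)\geq1-\delta$ contains a $p$-evident set $E$ with $\mu(E)\geq1-\varepsilon$.*

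This is the sense in which nearly certain events are nearly common knowledge. By (4) it holds, with $E=S$, whenever $f$ is bounded. That covers finite type spaces and continuous positive densities on a compact box.

It also holds in Example 1. Let $S_R$ be the set of types within $R$ standard deviations of the mean. Signals are imperfectly correlated, so $\sup_{x\in S_R}P_x(T\setminus S_R)\to0$ as $R\to\infty$. For fixed $R$, $\phi_\Lambda\to0$ uniformly on $S_R$. One may therefore take $E=S\cap S_R$, choosing first $R$ large and then $\delta$ small.

It fails in Example 2, where no non-empty finite set is $p$-evident for $p>2/3$.

The main result is the following.

**Theorem 2** *Fix a distribution of types satisfying Assumption 2 and a rule satisfying Assumptions 5 and 6.*

*(a) Suppose Assumption 7 holds. Take any game satisfying Assumptions 1, 3 and 4 and any initial condition. For all but countably many $c$, almost surely $\sigma^c(n)$ converges almost everywhere to a strict equilibrium.*

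*(b) Suppose Assumption 7 fails. Then there is such a game, with binary actions and bounded payoffs, and an initial condition with the following property. For every $c$ in an interval around zero, almost surely a set of types of positive measure changes action infinitely often.*

The limit in (a) may be random. The proof finds, between any two copies, a profile which the higher copy has reached and which is self-sustaining at its subsidy. This profile acts as a permanent floor, provided the types who have learnt accurately can ignore those who have not. Assumption 7 ensures that they can. The whole range of oscillation of one copy then lies below that of any higher copy, and only countably many such ranges can be non-trivial.

Part (b) shows that every failure of Assumption 7 conceals a chain of influence like that in Example 2. The construction uses bounded initial opinions, but the weights $w_0(x)$ are unbounded on sets of types of vanishing probability. It does not say that learning fails in every game on such a type space.

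### 5.2 Rate of Convergence

A rate can only be expected if similar types face similar payoffs.

**Assumption 8** *(a) $f$, $Y$, $w_0$ and $\Delta\pi_0$ are bounded. There are $C$ and $q>0$ such that for all $i$, $x\in T_i$ and $0<h\leq1$:*

*(b) the ball of radius $h$ about $x$ has $\mu_i$-measure at least $h^d/C$;*

*(c) for every $\sigma$, the average of $G(\sigma)(x')$ with weights $K((x'-x)/h)\,\mu_i(dx')$ is within $Ch^q$ of $G(\sigma)(x)$.*

Suppose for example that types have a positive Lipschitz density on a cube, and that expected slopes given $t$ are uniformly Lipschitz in own type. Then (b) and (c) hold with $q=1$.

For $n\geq2$ let

$$w_n=e^{(\log n)^2},\qquad h_n=\left(\frac{(\log n)^2}{n}\right)^{1/(2q+d)},\qquad r_n=h_n^q.\tag{9}$$

Then $\alpha_n=O(\log n/n)$ and Assumption 6 holds. Assumption 7 follows from Assumption 8(a).

**Theorem 3** *Let Assumptions 1–5 and 8 hold and let the rule be given by (9). For almost every $c$, almost surely play converges to a strict equilibrium $\sigma^*$ and*

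$$\|\sigma^c(n)-\sigma^*\|_1=O\left(\left(\frac{(\log n)^2}{n}\right)^{q/(2q+d)}\right).$$

*The implied constant may depend on the game, on $c$ and on the sample path.*

The exponent is the minimax exponent for estimating a regression function of $d$ variables with smoothness $q$ (Stone (1982)). It involves the dimension of a player's own type but not the number of players.

No stability condition is imposed. The limit is an increasing function of the subsidy, so its mean action is differentiable at almost every subsidy, and this supplies the stability required. The device resembles the monotonicity trick of Struwe (1988).

If types lie in an interval, the density is positive, and it and the expected slopes have bounded second derivatives, then (c) holds with $q=2$ except near the endpoints. Suppose the types there have an extreme action which is dominant by a uniform margin, as in Beggs (2005). The proof then still applies (see the remark after (16)) and gives the rate $n^{-2/5}(\log n)^{4/5}$.

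## 6. Extensions

### 6.1 The exceptional subsidies

The exceptional set in Theorem 2(a) can be non-empty. Suppose a player has one type and two actions, and his gain from the higher action is $1$ or $-1$ with equal probability, whatever the others do. With $c=0$ and equal weights, his action follows the sign of a random walk.

A subsidy at which equilibrium is unique is never exceptional. By (8), play is asymptotically trapped between the limits at non-exceptional subsidies just above and just below. As these subsidies approach $c$, the two limits converge monotonically to equilibria at $c$, which coincide.

### 6.2 Cautious players

In the smooth case a small change in the rule removes the exceptions. Absorb any subsidy into $y_i$, so that $c=0$. Suppose player $i$ takes a higher action only if its estimated advantage exceeds a margin, which fades with experience:

$$\sigma_i(n+1)=\beta\left(D_i(n)-\frac{\lambda_i}{\sqrt{\log(n+2)}}\right).\tag{10}$$

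**Theorem 4** *Let Assumptions 1–5 and 8 hold and let the rule be given by (9) and (10). For almost every $\lambda\in(0,\infty)^m$, almost surely play converges almost everywhere to a pure equilibrium of the game with payoffs $y_i$.*

In particular, if each player independently draws his degree of caution from a density, play converges with probability one in every game satisfying these assumptions. No rate is claimed for this rule.

## 7. Conclusion

In supermodular games with absolutely continuous information, learning a Bayesian equilibrium does not depend on strategies being thresholds or on equilibrium being unique. Apart from exceptional subsidies, the only obstacle for the rule studied here is contagion from rare types, and Assumption 7 is exactly what excludes it. The analysis relies on players seeing the payoffs to actions they did not take. It remains open whether the same characterisation holds when they see only the payoffs they receive.

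## Appendix

### Proof of Lemma 2

The only property of play used is that $\sigma(s)$ is determined by $\mathcal F_{s-1}$, the sigma-field of draws before stage $s$.

*Step 1: Bias*

Two facts about a probability measure $\mu_i$ on $\mathbb R^d$ are needed. Each holds at $\mu_i$-almost every $x$. First, if $g$ is integrable with values in a separable Banach space, the mean of $\|g-g(x)\|$ over the closed ball $B(x,h)$ tends to zero with $h$ (Federer (1969), 2.9.9). Secondly, $\liminf_{h\to0}h^{-d}\mu_i(B(x,h))>0$ (Devroye (1981), Lemma 2.2).

$K$ is a mixture of indicators of balls, so the first fact also holds for kernel averages. Let $\kappa_n=\int K((x'-x)/h_n)\,\mu_i(dx')$. The second fact and Assumption 6 give $\kappa_n/(\alpha_n\log n)\to\infty$.

Identify a pair $(a,a')$ with the point $(a,a',e)$, where $e=(a'-a)/|a'-a|$. Let $Z_i$ be the closure of the set of these points, which is compact. Since

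$$\Delta y_i=\int_0^1e\cdot\nabla y_i(a+u(a'-a))\,du,$$

the slope is bounded by $Y$ and is $Y$-Lipschitz in $(a,a',e)$. By Assumption 4(b) it defines an element of the separable space $\mathcal B=C(Z_i\times A_{-i})$.

Apply the first fact to $g(x)=f(x,\cdot)\,\mathbb E(\Delta y_i\mid t_i=x,\,t_{-i}=\cdot)$, which takes values in $L^1(\mu_{-i};\mathcal B)$. For every profile, $\|G(\sigma)(x')-G(\sigma)(x)\|\leq\|g(x')-g(x)\|$. The kernel average of $G(\sigma)$ about $x$ is therefore within $b_n(x)$ of $G(\sigma)(x)$, where $b_n(x)\to0$ and does not depend on $\sigma$.

*Step 2: Noise*

Fix $x$ and $n$, and write $K_s=K((t_i(s)-x)/h_n)$. Let $\xi_s$ be one of $1$, the value of $Y$ at stage $s$, or $\Delta\tilde y_i(z,s)$ for a fixed pair $z$. For almost every $x$, the kernel averages of $\mathbb E(Y^2e^{\nu Y/2}\mid t_i)$ are bounded in $n$ by some $V$. The inequality $e^v\leq1+v+v^2e^{|v|}$ gives, for $|u|\leq\nu/2$,

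$$\mathbb E(e^{uK_s\xi_s}\mid\mathcal F_{s-1})\leq\exp\left(u\,\mathbb E(K_s\xi_s\mid\mathcal F_{s-1})+u^2V\kappa_n\right).$$

Take $u=\pm\varepsilon w_s/(2Vw_n)$, where $0<\varepsilon\leq\nu V$, and note that $\sum_{s\leq n}(w_s/w_n)^2\leq1/\alpha_n$. Iterating and applying Markov's inequality yields

$$\Pr\left(\Big|\sum_{s=1}^nw_s\big(K_s\xi_s-\mathbb E(K_s\xi_s\mid\mathcal F_{s-1})\big)\Big|>\varepsilon W_n\kappa_n\right)\leq2\exp\left(-\frac{\varepsilon^2\kappa_n}{4V\alpha_n}\right).\tag{11}$$

The right-hand side is summable in $n$.

Take slopes in (5) and divide numerator and denominator by $W_n\kappa_n$. The initial terms are $O(\alpha_n/\kappa_n)$, uniformly in $z$. By (11) the denominator tends to one almost surely. By (11) and Step 1, the numerator differs from $X(n)(x)$ by $o(1)$ at each $z$ in a countable dense set.

Apart from the initial term, the numerator has a Lipschitz constant in $z$ which is bounded in $n$, by (11) applied to $Y$. So has $X(n)(x)$, which is also bounded. Convergence is therefore uniform in $z$. Fubini's theorem completes the proof. ∎

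### A Comparison Lemma

It is convenient to measure time by $\tau_n=\log W_n$. Note that $\tau_n\to\infty$ and $\tau_n-\tau_{n-1}\to0$. For $\tau_{n-1}\leq\tau<\tau_n$ put $\sigma_\tau=\sigma(n)$ and $D_\tau=D(n-1)$. Let $X_\tau$ solve $\dot X_\tau=G(\sigma_\tau)-X_\tau$ with $X_0=X(1)$. Then $X_{\tau_n}=X(n)$ and, for $0\leq H\leq\tau$,

$$X_\tau=e^{-H}X_{\tau-H}+\int_0^He^{-s}G(\sigma_{\tau-s})\,ds.\tag{12}$$

Each $X_\tau$ is an average of values of $G$, and any two such averages differ by at most $M$. Hence $X_\tau$ is $M$-Lipschitz in $\tau$. Lemma 2 then gives $\|D_\tau(x)-X_\tau(x)\|\to0$ for almost every $x$.

**Lemma 3** *Let Assumptions 1–6 hold and $c<c'$. Almost surely, for every $x$ and $\eta>0$, the following hold at $x$ for all large $n$:*

$$X^c(n-1)\leq G(\sigma^{c'}(n))+\eta,\qquad G(\sigma^c(n))\leq X^{c'}(n-1)+\eta.$$

*Proof.* Use primes for the copy with subsidy $c'$, and fix a path on which Lemma 2 holds for both copies. Call $R\geq0$ *admissible* if, for almost every $x$, $\sigma_u(x)\leq\sigma'_v(x)$ for all large $u$ and $v$ with $|u-v|\leq R$. By (8), zero is admissible.

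Suppose $R$ is admissible. Let $B_\tau$ be the set of types for which the inequality fails for some $u,v\geq\tau$ with $|u-v|\leq R$. These sets decrease to a null set, so $P_x(B_\tau)\to0$ for every $x$. By (3) and (12),

$$X_u(x)\leq X'_v(x)+Me^{-H}+MP_x(B_\tau)\qquad\text{if }u,v\geq\tau+H,\ |u-v|\leq R.$$

Now $H$ and $\tau$ are arbitrary and $X$ is $M$-Lipschitz. It follows that $X_u(x)\leq X'_v(x)+\frac34(c'-c)$ for all large $u$ and $v$ with $|u-v|\leq R+(c'-c)/(2M)$. For almost every $x$ this implies that eventually $D_u(x)+c\leq D'_v(x)+c'$. By Lemma 1, $R+(c'-c)/(2M)$ is admissible. Hence every $R$ is.

Finally fix $R$, with its sets $B_\tau$, and apply (3) and (12) with $H=R$. Both $X_\tau-G(\sigma'_\tau)$ and $G(\sigma_\tau)-X'_\tau$ are at most $Me^{-R}+MP_x(B_{\tau-R})$ at $x$. Choose $R$ large, put $\tau=\tau_{n-1}$ and let $n\to\infty$. ∎

### Proof of Theorem 1

Fix $c$ and $\delta>0$. By Lemmas 2 and 3, almost surely, at almost every $x$ and for all large $n$,

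$$D^{c-\delta}(n-1)+c-\delta<G(\sigma^c(n))+c<D^{c+\delta}(n-1)+c+\delta.$$

By Lemma 1, every best response of $x$ to $\sigma^c(n)$ then lies between $\sigma^{c-\delta}(n)(x)$ and $\sigma^{c+\delta}(n)(x)$. So does $\sigma^c(n)(x)$. Put $Q_n(c)=\mathbb E\|\sigma^c(n)\|_1$. Bounded convergence gives

$$\mathbb E\rho^c(n)\leq Q_n(c+\delta)-Q_n(c-\delta)+o(1),$$

where the last term is at most $k$ and tends to zero for each $c$.

$Q_n$ is increasing with values in $[0,k]$, so the integral of $Q_n(c+\delta)-Q_n(c-\delta)$ over $c$ is at most $2\delta k$. Hence $\limsup_n\int_I\mathbb E\rho^c(n)\,dc\leq2\delta k$, and $\delta$ is arbitrary. ∎

### Proof of Theorem 2(a)

*Step 1: A Permanent Floor*

It is first shown that if $c<c'$ then, almost surely,

$$\limsup_n\sigma^c(n)\leq\liminf_n\sigma^{c'}(n)\quad\text{almost everywhere},\tag{13}$$

where limits are taken coordinatewise. Write $c'-c=6\eta$. By (8) it may be assumed that $\eta<M$.

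Fix $\varepsilon>0$ and take $\delta$ from Assumption 7 with $p=1-\eta/M$. Choose $\Lambda$ so that $S=\{x:M\phi_\Lambda(x)\leq\eta/2\}$ has measure greater than $1-\delta$. Choose an integer $J\geq2kMm\Lambda/\eta$ and put $c_j=c+j\eta/J$ for $0\leq j\leq J$.

Fix a path on which Lemmas 2 and 3 hold for the subsidies $c_0,\ldots,c_J,c'$. By Egorov's theorem there are $N$ and a subset of $S$ of measure at least $1-\delta$ with the following properties. On this subset, for all $n\geq N$, $\|D(n-1)-X(n-1)\|\leq\eta$ in each of these copies, and for all $j<J$

$$X^{c_j}(n-1)\leq G(\sigma^{c_{j+1}}(n))+\eta,\qquad G(\sigma^{c_j}(n))\leq X^{c'}(n-1)+\eta.\tag{14}$$

The subset contains a $p$-evident set $E$ with $\mu(E)\geq1-\varepsilon$.

Fix $n\geq N$. The profiles $\sigma^{c_j}(n)$ increase with $j$, so for some $j<J$ one has $\|\sigma^{c_{j+1}}(n)-\sigma^{c_j}(n)\|_1\leq k/J$. Put $\psi=\sigma^{c_j}(n)$. By (4), $G(\sigma^{c_{j+1}}(n))\leq G(\psi)+\eta$ on $E$. With (14) this gives $D^{c_j}(n-1)\leq G(\psi)+3\eta$ there. Hence

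$$\psi\leq\beta(G(\psi)+c+4\eta)\quad\text{on }E.\tag{15}$$

It is claimed that $X^{c'}(l)\geq G(\psi)-\eta$ on $E$ for every $l\geq n-1$. For $l=n-1$ this is in (14). If it holds for $l$, then $D^{c'}(l)+c'\geq G(\psi)+c+4\eta$ on $E$. By (15), $\sigma^{c'}(l+1)\geq\psi$ on $E$. Since $E$ is $p$-evident, (3) gives $G(\sigma^{c'}(l+1))\geq G(\psi)-\eta$ on $E$. The claim for $l+1$ follows from (7).

Thus $\sigma^{c'}(l)\geq\psi\geq\sigma^c(n)$ on $E$ for all $l\geq n$. As $n\geq N$ was arbitrary, (13) holds on $E$. Letting $\varepsilon\to0$ along a sequence proves (13).

*Step 2: Convergence*

Let $\underline Q(c)=\mathbb E\|\liminf_n\sigma^c(n)\|_1$, and define $\overline Q(c)$ likewise with $\limsup$. By (13),

$$\underline Q(c)\leq\overline Q(c)\leq\underline Q(c')\qquad\text{for }c<c'.$$

The increasing function $\underline Q$ has at most countably many discontinuities. At any other $c$, $\underline Q(c)=\overline Q(c)$, so almost surely $\sigma^c(n)$ converges almost everywhere to a profile $\sigma^{*c}$.

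By (4), (7) and Lemma 2, $D^c(n)(x)\to G(\sigma^{*c})(x)$ uniformly over pairs, for almost every $x$. Limits of maximisers are maximisers, so $\sigma^{*c}$ is an equilibrium.

*Step 3: Strictness*

Let $c_-<c<c_+$ be continuity points of $\underline Q$. By (3) and (8),

$$G(\sigma^{*c_-})+c_-<G(\sigma^{*c})+c<G(\sigma^{*c_+})+c_+.$$

By Lemma 1, all best responses to $\sigma^{*c}$ lie between $\sigma^{*c_-}$ and $\sigma^{*c_+}$, almost everywhere. The expected distance between these profiles is $\underline Q(c_+)-\underline Q(c_-)$, which can be made arbitrarily small. ∎

### Proof of Theorem 2(b)

*Step 1: A Chain of Influence*

Suppose Assumption 7 fails for $p=1-\eta$ and $\varepsilon$, where necessarily $\eta<1$. Then there are sets $B_r$ with $\mu(B_r)\to0$ whose complements contain no $p$-evident set of measure at least $1-\varepsilon$. Define

$$B_r^0=B_r,\qquad B_r^{l+1}=B_r^l\cup\{x:P_x(B_r^l)>\eta\}.$$

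The complement of $\bigcup_lB_r^l$ is $p$-evident, so $\mu(\bigcup_lB_r^l)>\varepsilon$.

Since $L^1(\mu_{-i})$ is separable, each $T_i$ can be partitioned into countably many Borel *cells* such that $|P_x(B)-P_{x'}(B)|\leq\eta/4$ for all $B$ whenever $x$ and $x'$ share a cell. Null cells affect no beliefs and are discarded. A family of cells is identified with its union.

For each cell $C$ choose a type $x_C\in C$ and a finite family of cells $\mathcal N(C)$ with $P_{x_C}(T\setminus\mathcal N(C))\leq\eta/8$. Let $\ell_r(C)$ be the least $l$ such that $P_x(B_r^l)>\eta$ for some $x\in C$, or infinity if there is none. Put

$$U_r(C)=\{C'\in\mathcal N(C):\ell_r(C')<\ell_r(C)\}.$$

The set $B_r^l$ is covered by $B_r$ and the cells with $\ell_r<l$. Also $P_{x_C}(B_r)\leq\eta/8$ for large $r$. For such $r$, if $\ell_r(C)$ is finite, subadditivity gives

$$P_{x_C}(U_r(C))\geq\tfrac34\eta-\tfrac18\eta-\tfrac18\eta=\tfrac12\eta.$$

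By a diagonal argument, pass to a subsequence along which, for each $C$, both $U_r(C)$ and the finiteness or otherwise of $\ell_r(C)$ are eventually constant. Denote the eventual value of $U_r(C)$ by $U(C)$, and call $C$ *live* if $\ell_r(C)$ is eventually finite.

Live cells exist. Indeed, take finitely many cells of total measure above $1-\varepsilon/2$. Whenever $\mu(B_r)<\varepsilon/2$, one of them meets $\bigcup_lB_r^l\setminus B_r$ and so has finite $\ell_r$.

If $C$ is live, then $U(C)$ is a finite family of live cells and $P_x(U(C))\geq\eta/4$ for every $x\in C$. The relation $C'\in U(C)$ has no cycles among live cells, because for large $r$ the value of $\ell_r$ would fall at each step round the cycle.

*Step 2: The Game*

Put $U(x)=U(C)$ if $x$ lies in a live cell $C$, and $U(x)=\emptyset$ otherwise. Let $A_i=\{0,1\}$ and

$$y_i=a_i\sum_{j\neq i}\mathbf 1\{t_j\in U(t_i)\}(2a_j-1).$$

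Assumptions 1, 3 and 4 hold. For $x$ in a live cell and $e\in\{0,1\}$,

$$(2e-1)G(\sigma)(x)\geq\eta/4-2mP_x\big(U(x)\cap\{\sigma\neq e\}\big).$$

The subsidies considered are those with $|c|\leq\eta/8$.

*Step 3: The Initial Condition*

Choose a live cell $C_0$. Define finite families by $F_0=\{C_0\}$ and $F_{j+1}=F_j\cup\bigcup_{C\in F_j}U(C)$. Let $e_j$ be $0$ for even $j$ and $1$ for odd $j$. On $C_0$, and outside $\bigcup_jF_j$, put $\pi_0=0$ and $w_0=1$.

Suppose the initial condition has been chosen on $F_j$. Consider all processes, with $|c|\leq\eta/8$, in which types in $F_j$ follow the rule, types in $F_{j+1}\setminus F_j$ always play $e_j$, and other types act in any measurable way determined by past draws. Let $\zeta_C(n)$ be the supremum over these processes of $\mathbb E\mu\{x\in C:\sigma(n)(x)\neq e_j\}$. It is claimed that $\zeta_C(n)\to0$ for all $C\in F_{j+1}$.

This is trivial outside $F_j$. As there are no cycles, it suffices to prove it for $C\in F_j$ given that it holds for the cells of $U(C)$. Let $x\in C$. By (4), the expectation of $P_x(U(x)\cap\{\sigma(n)\neq e_j\})$ tends to zero uniformly over the processes. So does its weighted average over stages. By Step 2 and Markov's inequality, $(2e_j-1)X(n)(x)>3\eta/16$ with probability tending to one, uniformly.

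The bounds in the proof of Lemma 2 depend on the process only through the initial condition at $x$. For almost every $x$, therefore, $|D(n)(x)-X(n)(x)|\leq\eta/16$ with probability tending to one, again uniformly. When both events occur, $x$ plays $e_j$. Dominated convergence proves the claim.

Choose $N_j$, larger than its predecessors, with $\zeta_{C_0}(N_j)\leq2^{-j}$. On $F_{j+1}\setminus F_j$ put $\pi_0(a,x)=(2e_j-1)a$ and $w_0(x)=4mW_{N_j}$. These types have $(2e_j-1)D(n)>1/2$ for all $n\leq N_j$, whatever they observe, and so play $e_j$ up to stage $N_j$. This completes the inductive definition.

For each $j$, the resulting process agrees up to stage $N_j$ with one of those considered above. By the Borel–Cantelli lemma, almost surely almost every $x\in C_0$ plays $e_j$ at stage $N_j$ for all large $j$. Since $e_j$ alternates, the result follows. ∎

### Proof of Theorem 3

*Step 1: Uniform Estimates*

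Under Assumption 8, $V$ in (11) can be chosen independently of $x$, and $\kappa_n$ is at least a constant multiple of $h_n^d$. Also $\alpha_n\log n/h_n^d=O(r_n^2)$. Taking $\varepsilon$ to be a large multiple of $r_n$ makes the bound in (11) smaller than any given power of $1/n$.

Assumption 8(b) implies that $T_i$ is bounded. The sum in (11), divided by $W_n$, has Lipschitz constant $O(1/h_n)$ in $(z,x)$. Apply (11) on a net of mesh $r_nh_n^{d+1}$, which has polynomially many points. The bias is $O(r_n)$ and the initial terms are $O(r_n^2)$. It follows that almost surely $\sup_x\|D(n)(x)-X(n)(x)\|=O(r_n)$.

Hence, for some $C_1$ and all large $n$,

$$\beta(X(n)+c-C_1r_n)\leq\sigma(n+1)\leq\beta(X(n)+c+C_1r_n).\tag{16}$$

This is the only use made of Assumption 8(c). If the slopes $G(\sigma)+c$ of some types have one sign and are uniformly bounded away from zero, (16) holds for them as long as their bias tends to zero uniformly. This justifies the last paragraph of Section 5.2.

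*Step 2: A Family of Equilibria*

Take a countable dense set of subsidies which are not exceptional in Theorem 2(a). For real $b$, let $\psi^b$ be the increasing limit of $\sigma^{*b'}$ as $b'$ increases to $b$ within this set. Almost surely, every $\psi^b$ is an equilibrium at subsidy $b$, and $\psi^b$ increases with $b$.

The function $Q(b)=\|\psi^b\|_1$ is increasing and so is differentiable almost everywhere. By Fubini's theorem, for almost every $c$ it is almost surely differentiable at $c$. Fix such a $c$, not exceptional, and a path on which $Q$ is differentiable at $c$, play converges and (16) holds.

Let $L=Mm\sup f$, so that $\|G(\sigma)(x)-G(\sigma')(x)\|\leq L\|\sigma-\sigma'\|_1$ for all $x$. By differentiability there are $\theta\in(1/2,1)$ and $\bar\delta>0$ such that

$$L\,|Q(c\pm\delta)-Q(c\pm\delta')|\leq\delta/8\qquad\text{if }\theta\delta\leq\delta'\leq\delta\leq\bar\delta.\tag{17}$$

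*Step 3: Shrinking Bounds*

Let $n_j=\lceil\gamma^j\rceil$, with $\gamma>1$ so close to one that $\theta r_{n_j}\leq r_{n_{j+1}}$ for large $j$. By (9), $W_{n_{j+1}}\geq4W_{n_j}$ for large $j$, and $r_n$ is eventually decreasing. Take $j_0$ large and put $\delta_j=\bar\delta r_{n_j}/r_{n_{j_0}}$, so that $\delta_j>2C_1r_{n_j}$. It is claimed that for $j\geq j_0$

$$X(n_j)\leq G(\psi^{c+\delta_j})+\delta_j/2.\tag{18}$$

For $j=j_0$ this holds if $j_0$ is large, since $X(n)\to G(\sigma^{*c})\leq G(\psi^{c+\bar\delta})$ uniformly.

Suppose it holds for $j$. At any $n\geq n_j$ at which $X(n)$ satisfies the bound in (18), one has $X(n)+c+C_1r_n<G(\psi^{c+\delta_j})+c+\delta_j$. By (16) and Lemma 1, $\sigma(n+1)\leq\psi^{c+\delta_j}$ almost everywhere. Induction using (3) and (7) shows that this is so for all $n\geq n_j$, and that

$$X(n)\leq G(\psi^{c+\delta_j})+\frac{W_{n_j}}{W_n}\,\frac{\delta_j}2.$$

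At $n=n_{j+1}$, (17) bounds the right-hand side by $G(\psi^{c+\delta_{j+1}})+\delta_j/4$. This gives (18) for $j+1$.

The lower bound is symmetric. Thus for $n\geq n_j$ both $\sigma(n+1)$ and its limit lie between $\psi^{c-\delta_j}$ and $\psi^{c+\delta_j}$. Their distance is at most $Q(c+\delta_j)-Q(c-\delta_j)=O(\delta_j)$, which is $O(r_n)$ for $n_j\leq n<n_{j+1}$. ∎

### Proof of Theorem 4

Compare the copy with caution $\lambda$ to a primed copy with caution $\lambda'=\lambda-(\delta,\ldots,\delta)\in(0,\infty)^m$, where $\delta>0$. As in (8), $\sigma(n)\leq\sigma'(n)$. The uniform estimate in Step 1 of the previous proof applies to both copies. It will be shown that they satisfy the analogue of (13).

Use the time scale of (12). Since $\tau_n\sim(\log n)^2$, the margin in (10) at time $\tau$ is $\lambda_i\tau^{-1/4}(1+o(1))$. Fix a large $\tau$ and put

$$\eta=\delta\tau^{-1/4}/5,\qquad b_i=\eta-\lambda_i\tau^{-1/4},\qquad H=\log(M/\eta),\qquad J=\lceil kL/\eta\rceil.$$

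Estimation errors after time $\tau/2$ are uniformly $o(\eta)$. Therefore

$$\begin{aligned}\sigma_u&\leq\beta(X_u+b)&&\text{for }\tau-\tau^{3/4}\leq u\leq\tau,\\ \sigma'_v&\geq\beta(X'_v+b+3\eta)&&\text{for all }v\geq\tau-\tau^{3/4}.\end{aligned}\tag{19}$$

The second line holds at all later times because caution fades.

Suppose $\sigma_u\leq\sigma'_v$ for all $u,v\in[u_0,\tau]$ with $|u-v|\leq R$, where $u_0\geq\tau-\tau^{3/4}$. By (12), $X_u\leq X'_v+\eta$ for such $u,v$ in $[u_0+H,\tau]$. By the Lipschitz property, $X_u\leq X'_v+2\eta$ on that interval if $|u-v|\leq R+\eta/M$. By (19), $\sigma_u\leq\sigma'_v$ for these $u$ and $v$ as well.

Start from $R=0$ and repeat this $\lceil JHM/\eta\rceil$ times. The interval shrinks by $O(\tau^{1/2}(\log\tau)^2)$, which is $o(\tau^{3/4})$. For large $\tau$ it follows that

$$\sigma_u\leq\sigma'_v\qquad\text{for all }u,v\in[\tau-JH,\tau].\tag{20}$$

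For $0\leq j\leq J$ let $\psi_j$ be the join of the finitely many profiles $\sigma_u$ with $u\in[\tau-jH,\tau]$. These increase with $j$. For some $j<J$, therefore, $\|\psi_{j+1}-\psi_j\|_1\leq k/J$, and so $G(\psi_{j+1})\leq G(\psi_j)+\eta$. By (12), $X_u\leq G(\psi_j)+2\eta$ for $u\in[\tau-jH,\tau]$. Hence (19) gives

$$\psi_j\leq\beta(G(\psi_j)+b+2\eta).$$

By (12) and (20), $X'_\tau\geq G(\psi_j)-\eta$. Whenever $X'_v$ satisfies this bound, (19) gives $\sigma'_v\geq\psi_j$, which preserves the bound until the next stage begins. By induction over stages, $\sigma'_v\geq\psi_j\geq\sigma_\tau$ for all $v\geq\tau$. As $\tau$ was any large time, $\limsup_n\sigma(n)\leq\liminf_n\sigma'(n)$.

Step 2 of the proof of Theorem 2(a) now gives almost sure convergence for all but countably many $\lambda$ on each line parallel to $(1,\ldots,1)$. By Fubini's theorem it holds for almost every $\lambda$. The margin in (10) vanishes, so the limit is an equilibrium of the game with payoffs $y_i$. ∎

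## References

Beggs, A. W. (2005). Learning in Bayesian games with binary actions. Discussion Paper 232, Department of Economics, University of Oxford. Published in *The B.E. Journal of Theoretical Economics*, 9(1), 2009.

Beggs, A. W. (2015). Learning in monotone Bayesian games. Discussion Paper 737, Department of Economics, University of Oxford.

Benaïm, M. and Faure, M. (2012). Stochastic approximation, cooperative dynamics and supermodular games. *Annals of Applied Probability*, 22:2133–2164.

Carlsson, H. and van Damme, E. (1993). Global games and equilibrium selection. *Econometrica*, 61:989–1018.

Devroye, L. (1981). On the almost everywhere convergence of nonparametric regression function estimates. *Annals of Statistics*, 9:1310–1319.

Ely, J. and Sandholm, W. (2005). Evolution in Bayesian games I: Theory. *Games and Economic Behavior*, 53:83–109.

Federer, H. (1969). *Geometric Measure Theory*. Springer Verlag, Berlin.

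Gilboa, I., Lieberman, O., and Schmeidler, D. (2006). Empirical similarity. *Review of Economics and Statistics*, 88:433–444.

Hirsch, M. (1985). Systems of differential equations that are competitive or cooperative II: Convergence almost everywhere. *SIAM Journal on Mathematical Analysis*, 16:423–439.

Hirsch, M. (1988). Stability and convergence in strongly monotone dynamical systems. *Journal für die reine und angewandte Mathematik*, 383:1–53.

Kajii, A. and Morris, S. (1997). The robustness of equilibria to incomplete information. *Econometrica*, 65:1283–1309.

Milgrom, P. and Roberts, J. (1990). Rationalizability, learning, and equilibrium in games with strategic complementarities. *Econometrica*, 58:1255–1277.

Milgrom, P. and Weber, R. (1985). Distributional strategies for games with incomplete information. *Mathematics of Operations Research*, 10:619–632.

Monderer, D. and Samet, D. (1989). Approximating common knowledge with common beliefs. *Games and Economic Behavior*, 1:170–190.

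Morris, S., Rob, R., and Shin, H. (1995). $p$-dominance and belief potential. *Econometrica*, 63:145–157.

Mukherjee, S. and Roy, S. (2021). Regularized Bayesian best response learning in finite games. arXiv:2111.13687.

Rubinstein, A. (1989). The electronic mail game: Strategic behavior under "almost common knowledge". *American Economic Review*, 79:385–391.

Steiner, J. and Stewart, C. (2008). Contagion through learning. *Theoretical Economics*, 3:431–458.

Stone, C. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10:1040–1053.

Struwe, M. (1988). The existence of surfaces of constant mean curvature with free boundaries. *Acta Mathematica*, 160:19–64.

Topkis, D. (1998). *Supermodularity and Complementarity*. Princeton University Press, Princeton, NJ.

Vives, X. (1990). Nash equilibrium with strategic complementarities. *Journal of Mathematical Economics*, 19:305–321.
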